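# Semi-functional partial linear regression with measurement error: The minimax price of choosing the semi-metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a partial linear model with a functional covariate, in which the linear covariates are observed with additive error of known covariance. There are $M$ candidate semi-metrics, each with small-ball probabilities of order $t^D$. The nonparametric components are $\alpha$-Hölder for one of them, but we do not know which. The numbers $\alpha\le 1$ and $D$ are known. The design and the conditional covariances are unknown and need not be smooth. Under moment and non-degeneracy conditions, and for fixed $M$, we estimate the linear parameter at rate $n^{-1/2}$ if $D\le4\alpha$, and at rate
$$n^{-\frac{\alpha(17D+12\alpha)}{2(D+\alpha)(3D+4\alpha)}}\qquad\text{if } D>4\alpha .$$
We prove that this is the minimax rate for every fixed $M\ge2$ when the candidates are projections on orthogonal subspaces and the constant defining the model is large enough. For $D>4\alpha$ it is polynomially slower than the rate $n^{-4\alpha/(D+4\alpha)}$ available when the semi-metric is known.

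## 1 Introduction

Nonparametric methods for functional data compare each curve with the curves that lie close to it, and closeness is measured by a semi-metric. Several semi-metrics are usually plausible, so one of them must be chosen from the data. Ferraty and Vieu (2006) pointed to this choice as an open question, and Shang (2020) gave a Bayesian proposal. This paper asks how much accuracy the choice must cost.

We work in the semi-functional partial linear model of Aneiros-Pérez and Vieu (2006),
$$Y=X^\top\beta_0+m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,\mathcal X)=0, \tag{1}$$
where $X\in\mathbb R^p$ and $\mathcal X$ takes values in a space $\mathcal F$. In place of $X$ one observes
$$W=X+U. \tag{2}$$
The error $U$ is centred, is independent of $(X,\mathcal X,Y)$, and has a known covariance matrix $\Sigma_{uu}$, which may be zero. We write $g(\chi)=\mathbb E(X\mid\mathcal X=\chi)$.

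Liang, Härdle and Carroll (1999) studied (1)–(2) for a real covariate $\mathcal X$. In the functional case, Zhu, Zhang and Zhu (2020) used kernel estimators, and Novo, Aneiros and Vieu (2024) used $k$NN estimators. The latter paper is our starting point. Its theory assumes a given semi-metric for which $m$ and $g$ are $\alpha$-Hölder, whereas its numerical work selects one of three semi-metrics by cross-validation. When small-ball probabilities are of order $t^D$, its conditions on $k$ require $D<\alpha$.

For a known geometry, differences between very close observations give the rate $n^{-1/2}\vee n^{-4\alpha/(D+4\alpha)}$. This idea was developed for variance estimation by Müller, Schick and Wefelmeyer (2003), Robins et al. (2008) and Shen et al. (2020); see Robins et al. (2009) for related lower bounds. Aronow and Lopatto (2026) and Dobriban et al. (2026) study variance estimation with rough designs and smoothness above one, again in a known geometry. Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates in partial linear models with given black-box learners, and the latter leave adaptation over a library of learners open. Finite unions of parameter spaces were studied by Cai and Low (2004) for linear functionals in Gaussian noise.

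One might expect that choosing between two semi-metrics of the same dimension costs a constant, or at worst a logarithm. We show that it can cost a power of $n$, and we find that power. Suppose that each of $M$ candidates has small-ball probabilities of order $t^D$, and that $m$ and $g$ are $\alpha$-Hölder for one of them. Put
$$s=\min\Big(\frac\alpha D,\frac14\Big),\qquad \gamma=\frac{s(17+12s)}{2(1+s)(3+4s)},\qquad \gamma_0=\frac{4s}{1+4s}. \tag{3}$$
Both exponents equal $1/2$ when $D\le 4\alpha$. Otherwise $\gamma<\gamma_0$, because
$$\gamma_0-\gamma=\frac{s(1-4s)(7+4s)}{2(1+s)(3+4s)(1+4s)} .$$
Under the assumptions of Section 3, with $\alpha$ and $D$ known, we prove three results.

- For arbitrary candidates, an explicit estimator has risk $O\{(\log(2M)/n)^{\gamma}\}$.
- For two or more orthogonal projection semi-metrics, and a large enough model constant, no estimator improves on $n^{-\gamma}$.
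- For fixed $M$, the rate $n^{-\gamma_0}$ is recovered if the correct semi-metric is known, if the conditional covariances are constant, or if the design is known.

To our knowledge the exponent $\gamma$ is new even for $U=0$ and Euclidean covariates. In that case the problem is to estimate a constant treatment effect without knowing which of two sets of controls to adjust for.

Several of our tools have precedents. Products of differences with two separate neighbours appear in Liitiäinen, Corona and Lendasse (2010), and are related to the double cross-fitting of Newey and Robins (2018). Selection by pairwise comparisons follows the spirit of Birgé (2006) and Goldenshluger and Lepski (2011). Medians over blocks go back to Nemirovsky and Yudin (1983). The lower bound uses mixtures of binary models, as in Robins et al. (2009), and designs on separated cells, as in Shen et al. (2020). Like that of Aronow and Lopatto (2026), it exploits a rough design and matches the laws of small groups of observations. Our reweighting of the prior is a device from planted random graph models (Coja-Oghlan et al., 2018). The new ingredients are a four-point statistic that compares two semi-metrics, and an exact two-scale matching construction which shows that the resulting estimator has the optimal rate.

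Section 2 defines the estimator, Section 3 lists the assumptions, and Section 4 states the results. Section 5 discusses their limits. All proofs are in Appendix A.

## 2 The estimators

Let $d_1,\dots,d_M$ be jointly measurable semi-metrics on $\mathcal F$; in particular, they satisfy the triangle inequality. We observe $n$ iid copies of $(\mathcal X,Z)$, where $Z=(W^\top,Y)^\top$. Write
$$K^q_{ij}(t)=t^{-D}\,1\{d_q(\mathcal X_i,\mathcal X_j)\le t\},\qquad \Sigma^0=\operatorname{diag}(\Sigma_{uu},0).$$

Split the sample into $J=2\lceil\log M\rceil+5$ blocks of size $N=\lfloor n/J\rfloor$. If $N<4$, set the estimator to zero. Otherwise define a coarse radius $H$, a fine radius $h$, and two amplitudes by
$$H^D=N^{-4/(3+4s)},\qquad (2h)^D=N^{\gamma-3/2},\qquad \rho=H^{sD},\qquad\delta=h^{sD}. \tag{4}$$
Since $3/2-\gamma=(9+4s)/\{2(1+s)(3+4s)\}$ and $s\le1/4$, we have
$$h\le H/2,\qquad NH^D\le1,\qquad \rho^2=(N^4H^{3D})^{-1/2},\qquad \rho\delta\asymp(N^3h^{2D})^{-1/2}\asymp N^{-\gamma}. \tag{5}$$

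Given a function of several observations, average it over all ordered tuples of distinct observations within each block. The entrywise median of the $J$ averages is called its *block median*.

**Comparing two semi-metrics.** Let $Q_{qr}$ be the block median of
$$K^q_{12}(H)\,K^r_{13}(H)\,K^r_{24}(H)\,(Z_1-Z_2)^\top(Z_3-Z_4). \tag{6}$$
Observations 1 and 2 are close for $d_q$. The statistic checks whether their difference is reproduced by their neighbours for $d_r$, which would be evidence against $d_q$. Define
$$\omega_q=\Big\{\rho^2+\max_r\,(Q_{qr}-Q_{rq})\Big\}^{1/2}.$$
Taking $r=q$ shows that $\omega_q\ge\rho$.

**Estimating with two semi-metrics.** Let $S_{qr}$ be the block median of
$$K^q_{12}(h)\,K^r_{13}(h)\,\big\{(Z_1-Z_2)(Z_1-Z_3)^\top-\Sigma^0\big\}. \tag{7}$$
The term $\Sigma^0$ is the correction for attenuation. For a $(p+1)\times(p+1)$ matrix $S$, let $S^{ww}$ be its upper left $p\times p$ block, and let $S^{wy}$ consist of the first $p$ entries of its last column. Let $\mathsf b(S)$ be the least-norm minimiser of $\|S^{wy}-S^{ww}\beta\|$ over $\|\beta\|\le A$, where $A$ is the constant of Section 3. Put $\widehat\beta_{qr}=\mathsf b(S_{qr})$.

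**The final estimator.** Let $\widehat q$ be the smallest minimiser of
$$\mathcal C(q)=\max_r\frac{\omega_q}{\omega_r}\Big(\|\widehat\beta_{qq}-\widehat\beta_{qr}\|+\rho\delta\Big),$$
and set
$$\widehat\beta=\widehat\beta_{\widehat q\widehat q}. \tag{8}$$

**Remark 2.1.** When $D>4\alpha$ we have $NH^D\to0$, so most curves have no neighbour at either radius. A $k$NN estimator assigns neighbours to every curve. In contrast, (8) uses only the exceptionally close triples and quadruples.

## 3 Technical assumptions

Fix $\alpha\in(0,1]$, $D>0$, $A\ge2$, and a law for $U$ with $\mathbb E\|U\|^4<\infty$. Let $\mathcal P$ be the class of distributions obeying (1)–(2) for which the following conditions hold. Here $S_{\mathcal F}\subset\mathcal F$ is a set of probability one, which may depend on the distribution.

**(A1)** For every $q\le M$, $\chi\in S_{\mathcal F}$ and $0<t\le1$,
$$A^{-1}t^D\le P\{d_q(\mathcal X,\chi)\le t\}\le At^D .$$

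**(A2)** There is an index $q_0\le M$ such that, for all $\chi,\chi'\in S_{\mathcal F}$,
$$|m(\chi)-m(\chi')|+\|g(\chi)-g(\chi')\|\le A\,d_{q_0}(\chi,\chi')^\alpha .$$

**(A3)** $\|\beta_0\|\le A$ and, almost surely,
$$\mathbb E(\|X\|^4+Y^4\mid\mathcal X)\le A,\qquad \operatorname{Cov}(X\mid\mathcal X)\succeq A^{-1}I_p .$$

A lower bound needs candidates that really differ. We call $d_1,\dots,d_M$ *orthogonal projection semi-metrics* if $D$ is an integer, $\mathcal F$ is a separable Hilbert space, and
$$d_q(\chi,\chi')^2=\sum_{l=1}^D\langle\chi-\chi',\xi_{ql}\rangle^2$$
for some orthonormal family $\{\xi_{ql}:q\le M,\ l\le D\}$.

**Remark 3.1.** Assumption (A1) is the usual two-sided small-ball condition of polynomial type. Unlike Novo, Aneiros and Vieu (2024), we do not assume an asymptotic expansion of the small-ball probabilities. Assumption (A2) is their Hölder condition, imposed for one unknown candidate. Conditional variances may depend on the curve in any measurable way compatible with (A3).

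## 4 Asymptotic results

**Theorem 4.1.** *Let $\gamma$ and $\gamma_0$ be given by (3).*

*(i) For any $M$ and any candidates, the estimator (8) satisfies*
$$\sup_{P\in\mathcal P}\mathbb E_P\|\widehat\beta-\beta_0\|\le C\Big(\frac{\log (2M)}{n}\Big)^{\gamma},$$
*where $C$ depends only on $A,D,\alpha,p$ and $\mathbb E\|U\|^4$.*

*(ii) Suppose that the candidates are $M\ge2$ orthogonal projection semi-metrics, and that $A\ge A_0$, where $A_0$ depends only on $p$ and $D$. Then there is $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde\beta}\sup_{P\in\mathcal P}P\big(\|\widetilde\beta-\beta_0\|\ge c\,n^{-\gamma}\big)\ge\frac13 .$$
*The infimum is over all estimators. The bound holds whatever the law of $U$, including $U=0$.*

*(iii) Let $M$ be fixed. In each of the following submodels of $\mathcal P$, some estimator has error $O_P(n^{-\gamma_0})$, uniformly over the submodel:*

- *(a) $q_0$ is known;*
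- *(b) $\operatorname{Cov}(Z\mid\mathcal X)$ is constant;*
- *(c) the law of $\mathcal X$ and the set $S_{\mathcal F}$ are known.*

Thus, in the setting of (ii) with $M$ fixed, the minimax risk is of exact order $n^{-\gamma}$. For example, if $\alpha=1$ and $D=8$, a known semi-metric allows the rate $n^{-1/3}$, while the best rate with two candidates is $n^{-37/126}$. Further candidates do not change the exponent.

**Remark 4.2.** The exponent reflects the two balances in (5). Quadruples detect a wrong semi-metric when the regression functions vary by more than $\rho$ across its small balls. A wrong candidate with smaller variation may go undetected. A triple that uses this candidate together with the correct one has bias of order $\rho\delta$, and $h$ balances this bias against the standard deviation of the triple statistic.

**Remark 4.3.** Part (iii) is included for comparison. Case (a) adapts the close-pair argument cited in the Introduction. Cases (b) and (c) use the one-sided bias of quadratic statistics, as in Laurent and Massart (2000). They show that the loss in (ii) needs both an unknown design and heteroscedasticity. Very little heteroscedasticity is enough: in the proof of (ii), the conditional covariance matrix of $(X^\top,Y)^\top$ tends uniformly to the identity.

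## 5 Concluding comments

Under (A1)–(A3), a fixed list of candidate semi-metrics still permits root-$n$ estimation of $\beta_0$ when $D\le4\alpha$. When $D>4\alpha$, two orthogonal projections already force a polynomial loss, provided that the model constant is large enough. Measurement error of known covariance changes neither conclusion.

Some questions remain open. The estimator uses $\alpha$ and $D$, and we have not studied adaptation to them. We do not claim that the factor $\log(2M)$ is sharp. The lower bound uses rough designs and orthogonal projections, so it does not determine the price for smooth designs or for other lists, such as semi-metrics based on derivatives. Finally, the results concern rates only, and we report no numerical study.

## A Appendix: Proofs

Let $f(\chi)=\mathbb E(Z\mid\mathcal X=\chi)$ and $f_i=f(\mathcal X_i)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $M$ or $P$. By (A2) and (A3), $f$ is bounded, and for $t\le1$,
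$$d_{q_0}(\mathcal X_i,\mathcal X_j)\le t\quad\Longrightarrow\quad\|f_i-f_j\|\le Ct^{sD}. \tag{9}$$
Write $\overline Q_{qr}$ and $\overline S_{qr}$ for the expectations of (6) and (7), and put
$$e_q(t)^2=\mathbb E\{K^q_{12}(t)\|f_1-f_2\|^2\}.$$

### A.1 Technical lemmas

**Lemma A.1.** *Let $\psi$ be a real function of $r\le4$ observations such that*
$$\mathbb E(\psi^2\mid\mathcal X_1,\dots,\mathcal X_r)^{1/2}\le C\prod_{\{i,j\}}K^{q_{ij}}_{ij}(t),$$
*where the product is over the edges of a tree on $\{1,\dots,r\}$. If $N\ge r$ and $Nt^D\le1$, the average of $\psi$ over the distinct $r$-tuples from $N$ observations has variance at most $CN^{-r}t^{-(r-1)D}$.*

*Proof.* Disjoint tuples are independent. If two tuples share $k\ge1$ observations, the union of their trees is a connected graph on $2r-k$ vertices. Apply the conditional Cauchy–Schwarz inequality, and keep only the indicators along a spanning tree of this graph. Integrating out leaves one at a time with (A1) gives
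$$\mathbb E|\psi\psi'|\le Ct^{-2(r-1)D}\,t^{(2r-k-1)D}=Ct^{-(k-1)D}.$$
Such pairs of tuples form a fraction at most $CN^{-k}$ of all pairs. Sum over $k$, and note that $N^{-k}t^{-(k-1)D}$ is largest at $k=r$. $\Box$

**Lemma A.2.** *Let $S^*=\mathbb E[\varpi(\mathcal X)\{\operatorname{Cov}(Z\mid\mathcal X)-\Sigma^0\}]$, where $\varpi\ge0$ is integrable and $\mathbb E\varpi(\mathcal X)\ge c$. Then $\|\mathsf b(S)-\beta_0\|\le C\|S-S^*\|$ for every matrix $S$.*

*Proof.* By (1) and (2),
$$\operatorname{Cov}(W\mid\mathcal X)-\Sigma_{uu}=\operatorname{Cov}(X\mid\mathcal X),\qquad \operatorname{Cov}(W,Y\mid\mathcal X)=\operatorname{Cov}(X\mid\mathcal X)\beta_0 .$$
Hence $S^{*wy}=S^{*ww}\beta_0$ and $S^{*ww}\succeq (c/A)I_p$. On the ball $\|\beta\|\le A$, the functions $\|S^{wy}-S^{ww}\beta\|$ and $\|S^{*ww}(\beta_0-\beta)\|$ differ by at most $C\|S-S^*\|$. The claim follows by comparing their values at $\mathsf b(S)$ and at $\beta_0$. $\Box$

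**Lemma A.3.** *For every $q$,*
$$e_q(h)\le Ce_q(H)\qquad\text{and}\qquad \overline Q_{qq_0}-\overline Q_{q_0q}\ge c\,e_q(H)^2-C\rho^2 .$$

*Proof.* By (A1),
$$e_q(h)^2\le A\,\mathbb E\{K^q_{12}(h)K^q_{13}(H/2)\|f_1-f_2\|^2\}.$$
When the integrand is nonzero, $\mathcal X_3$ is within $H$ of both $\mathcal X_1$ and $\mathcal X_2$. Use $\|f_1-f_2\|^2\le2\|f_1-f_3\|^2+2\|f_2-f_3\|^2$, and in each term integrate out the remaining observation. This proves the first claim.

In $\overline Q_{qr}$ each $Z_i$ may be replaced by $f_i$. Also, $\mathbb E\{K^q_{12}(H)\|f_1-f_2\|\}\le Ce_q(H)$ by the Cauchy–Schwarz inequality.

In the integrand of $\overline Q_{qq_0}$, (9) gives $\|(f_3-f_4)-(f_1-f_2)\|\le C\rho$. Integrating out observations 3 and 4 yields
$$\overline Q_{qq_0}\ge A^{-2}e_q(H)^2-C\rho\, e_q(H).$$
In the integrand of $\overline Q_{q_0q}$, we have $\|f_1-f_2\|\le C\rho$ and $\|f_3-f_4\|\le\|f_3-f_1\|+C\rho+\|f_2-f_4\|$. Therefore
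$$\overline Q_{q_0q}\le C\rho\{\rho+e_q(H)\}.$$
Subtract, and absorb the term $\rho\,e_q(H)$ by Young's inequality. $\Box$

The next two lemmas provide the algebra for the lower bound. We first introduce their notation.

**Templates.** A template has two sides, numbered 1 and 2, and consists of the following data.

- Each side has a finite set of *labels*, partitioned into *groups*. The group of a label $F$ is denoted by $[F]$.
- Each label has a probability $\pi_F>0$, and these sum to one on each side. For a group $G$ we put $\pi_G=\sum_{F\in G}\pi_F$. For both labels and groups we write $\kappa=1/\pi$.
- There is a probability matrix $\nu(F,F')$ with no zero row or column. Its rows are the labels of side 1, and its columns are the labels of side 2.
- Each group carries a vector $\theta_G\in\mathbb R^2$, and each label carries a vector $z_F\in\mathbb R^2$.

Later, groups will be attached to coarse cells of the design, and labels to fine cells. Under hypothesis $j$, the vectors on side $j$ will give the values of $(g,m)$.

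Let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis of $\mathbb R^4$, and set
$$v(\theta)=(1,\theta_1,\theta_2,\theta_1\theta_2),\qquad \mathcal M=\{v(\theta):\theta\in\mathbb R^2\},\qquad\mathbb A=\{u\in\mathbb R^4:u_0=1\}.$$
Since $\frac12v(\theta+z)+\frac12v(\theta-z)=v(\theta)+z_1z_2\mathbf e_3$, the convex hull of $\mathcal M$ is $\mathbb A$. In particular, $\mathcal M$ spans $\mathbb R^4$.

Given parameters $\tau,a,b\in[0,1]$, put $\theta(F)=\theta_{[F]}+\tau z_F$ and
$$v^1(F,F')=v(\theta(F)),\qquad v^2(F,F')=v(\theta(F'))+b\,\big(0,0,a^2\theta_1(F'),1\big). \tag{10}$$
For a label or group $G$ on either side, let $V^j_G$ be the sum of $\nu(F,F')v^j(F,F')$ over the pairs whose entry on that side equals or belongs to $G$.

**Patterns.** There are four kinds of *link*: coarse or fine, on side 1 or on side 2. A *pattern* is an unordered list of at most two kinds, with repetition allowed, so there are 15 patterns. To a pattern $R$ and to $j\in\{1,2\}$ we attach a tensor $\mu^j_R$ as follows.

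| Pattern | $\mu^j_R$ |
|---|---|
| no link | $\sum_{F,F'}\nu(F,F')\,v^j(F,F')$ |
| $r\in\{1,2\}$ links of one kind | $\sum_G\kappa_G^{\,r}\,(V_G^j)^{\otimes(r+1)}$ |
| a fine and a coarse link on one side (*mixed*) | $\sum_F\kappa_F\kappa_{[F]}\,V^j_F\otimes V^j_F\otimes V^j_{[F]}$ |
| one link on each side (*path*) | $\sum_{F,F'}\nu(F,F')\,\kappa_G\kappa_{G'}\,V^j_G\otimes v^j(F,F')\otimes V^j_{G'}$ |

In the second row, $G$ runs over the groups of the relevant side if the links are coarse, and over its labels if they are fine. In the last row, $G=[F]$ if the link on side 1 is coarse and $G=F$ if it is fine, and $G'$ is defined likewise. Let $R_*$ be the path with two fine links, and put $\Delta_R=\mu_R^1-\mu^2_R$.

A *mixture* of templates with weights $\lambda_k>0$, $\sum_k\lambda_k=1$, is their disjoint union, with the $\pi$ and $\nu$ of the $k$th template multiplied by $\lambda_k$. Every term in the table has one more factor $\nu$ than factors $\kappa$. Hence the tensors of a mixture are the weighted averages of the original tensors.

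**Normalised discrepancies.** Let
$$\mathbb L=\operatorname{span}\{v\otimes v\otimes u,\ u\otimes v\otimes v:\ v\in\mathcal M,\ u\in\mathbb R^4\},$$
and let $\mathsf P$ be the orthogonal projection onto $\mathbb L^\perp$. When $\tau=b=0$, $v^j$ depends only on the group on side $j$. Consequently,
$$\mathsf P\Delta_R=0\quad\text{for every path } R,\text{ when }\tau=b=0. \tag{11}$$
For $\tau>0$ define
$$\mathcal D_R=\begin{cases}\Delta_R,&R\text{ is not a path},\\ (I-\mathsf P)\Delta_R+\tau^{-1}\mathsf P\Delta_R,&R\text{ is a path other than } R_*,\\ (I-\mathsf P)\Delta_R,&R=R_*.\end{cases}$$

Let $\mathbb V_R$ be the space of tensors of the appropriate order whose $(0,\dots,0)$ entry vanishes, with the following further restrictions. In the second row of the table they are symmetric. For mixed patterns they are symmetric in the first two slots. For $R_*$ they lie in $\mathbb L$. As $\mathbf e_0^{\otimes3}\in\mathbb L$, we have $\mathcal D_R\in\mathbb V_R$ in every case.

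Put $\mathbb V=\bigoplus_R\mathbb V_R$ and $\mathcal D=(\mathcal D_R)_R$. Each $\Delta_R$ is a polynomial in $(\tau,b,a^2b)$. By (11), $\mathcal D$ therefore has a limit $\mathcal D^0$ when $b=0$ and $\tau\to0$. Moreover, for a fixed template and uniformly in $a$,
$$\mathcal D=\mathcal D^0+O(\tau+\eta)\qquad\text{when } b=\eta\tau,\ 0\le\eta\le1. \tag{12}$$

**Lemma A.4.** *The set $\mathcal K\subset\mathbb V$ of the vectors $\mathcal D^0$ of all templates is convex and contains a neighbourhood of $0$.*

*Proof.* Convexity follows by taking mixtures. If $0$ is not an interior point, there is a nonzero $(\Phi_R)_R\in\mathbb V$ such that every template satisfies
$$\sum_R\langle\Phi_R,\mathcal D^0_R\rangle\ge0. \tag{13}$$

*Step 1: isolating one pattern.* A *free template* is defined like a template, except that the numbers $\kappa$ of labels and groups are arbitrary, unrelated and nonnegative. The same formulas define its vector $\mathcal D^0$, which is polynomial in $\nu$ and $\kappa$.

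We first extend (13) to free templates with positive $\kappa$ whose numbers $\pi=1/\kappa$ satisfy, on each side,
$$\sum_{F\in G}\pi_F<\pi_G\ \text{ for every group } G,\qquad \sum_G\pi_G<1. \tag{14}$$
Add to each old group one label carrying its unused probability. Add to each side a new one-label group carrying the unused probability of that side. Give a small $\nu$-mass to each pair formed by a new label in an old group and the label of the new group on the other side, and renormalise $\nu$. The result is a template. Letting the added masses tend to zero proves the extension.

Now take any free template with positive $\kappa$. Multiply the $\kappa$ of the groups on side 1, the groups on side 2, the labels on side 1 and the labels on side 2 by $x$, $x^3$, $x^9$ and $x^{27}$, respectively. Condition (14) holds for large $x$. Each $\mathcal D^0_R$ is multiplied by a power $x^{\ell(R)}$, and the exponents $\ell(R)$ are distinct by uniqueness of expansions in base 3.

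Among the patterns with $\Phi_R\ne0$, fix the one with the largest $\ell(R)$, and write $\Phi=\Phi_R$. Letting $x\to\infty$ in (13), and then using continuity in $\kappa$, gives
$$\langle\Phi,\mathcal D_R^0\rangle\ge0\quad\text{for every free template}. \tag{15}$$
We shall deduce that $\Phi=0$, which is a contradiction.

Regard $\Phi$ as a multilinear form, so that $\Phi(\mathbf e_0,\dots,\mathbf e_0)=0$. If all vectors on side $j$ vanish, then $\mu_R^j$ is a multiple of $\mathbf e_0\otimes\dots\otimes\mathbf e_0$ and contributes nothing to (15). If all $z_F$ vanish, then $\mathcal D_R^0=\Delta_R$. Take one label on each side, all $\kappa=1$, all $z_F=0$, and a nonzero $\theta$ on one side at a time. This gives
$$\Phi(v,\dots,v)=0\qquad(v\in\mathcal M). \tag{16}$$
Since $\mathcal M$ spans $\mathbb R^4$, this settles the pattern with no link.

*Step 2: all links on one side.* At $b=0$, exchanging the two sides only changes signs and reverses the slots of paths. We may therefore assume that the links are on side 2.

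Let side 2 have one group $G=\{F,F^*\}$, carrying zero vectors, with $\kappa_G=\kappa_F=1$ and $\kappa_{F^*}=0$. Fix $u,u'\in\mathbb A$. Since $\mathbb A$ is the convex hull of $\mathcal M$, we can choose one-label groups on side 1, with $z=0$, and a matrix $\nu$ such that
$$V^1_F=\tfrac12u,\qquad V^1_{F^*}=\tfrac12(2u'-u),\qquad\text{and hence}\qquad V_G^1=u'.$$
For a mixed pattern, (15) gives $\Phi(u,u,u')\ge0$. A nonnegative affine function is constant, so $\Phi(u,u,u')=\Phi(u,u,u)$.

For every pattern in this step, $\phi(u)=\Phi(u,\dots,u)$ is thus a nonnegative polynomial on $\mathbb A$ of degree at most three. By (16) it vanishes where $u_3=u_1u_2$. Expand $\phi$ in powers of $u_3-u_1u_2$, with coefficients that are polynomials in $(u_1,u_2)$. The constant coefficient vanishes, and nonnegativity forces the linear coefficient to vanish as well. So $\phi$ is divisible by $(u_3-u_1u_2)^2$, which has degree four. Hence $\phi=0$, and homogeneity and polarisation give $\Phi=0$.

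*Step 3: paths.* Fix $\theta,z\in\mathbb R^2$ and $u\in\mathbb A$. Let side 2 have two one-label groups $\{F'\}$ and $\{F''\}$, carrying zero vectors. On side 1 take a group $G=\{F,F^*\}$ with $\theta_G=\theta$, $z_F=0$ and $z_{F^*}=z$. Put
$$\nu(F,F')=\nu(F^*,F'')=\tfrac14 .$$
Place the remaining mass $1/2$ on pairs joining $F'$ to further one-label groups on side 1, with zero $z$, chosen so that $V^1_{F'}=\frac34u$. Set $\kappa=1$ for $F$, $G$, $F'$ and $[F']$, and $\kappa=0$ otherwise. Then
$$\mu^1_R=\begin{cases}\frac3{64}\,\{v(\theta)+v(\theta+\tau z)\}\otimes v(\theta)\otimes u,&\text{if the link on side 1 is coarse},\\[2pt] \frac3{64}\,v(\theta)\otimes v(\theta)\otimes u,&\text{if it is fine}.\end{cases} \tag{17}$$

Taking $z=0$ in (15) gives $\Phi(v,v,u)\ge0$ for all $v\in\mathcal M$ and $u\in\mathbb A$. This expression is affine in $u$ and vanishes at $u=v$, so it vanishes identically. Exchanging the sides gives $\Phi(u,v,v)=0$. Therefore $\Phi\in\mathbb L^\perp$. If $R=R_*$, then also $\Phi\in\mathbb L$, so $\Phi=0$.

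Otherwise one link is coarse, and by symmetry we may take it to be on side 1. Since $\Phi\in\mathbb L^\perp$, the left side of (15) is the derivative of $\langle\Phi,\Delta_R\rangle$ at $\tau=0$. Applying (15) to (17) with both $z$ and $-z$ gives
$$\Phi(\mathbf e_1+\theta_2\mathbf e_3,\,v(\theta),\,u)=\Phi(\mathbf e_2+\theta_1\mathbf e_3,\,v(\theta),\,u)=0 .$$
Fix $u=v(\theta')$ and put $L_k(\theta)=\Phi(\mathbf e_k,v(\theta),u)$. The last display and the identity $\Phi(v,v,u)=0$ yield
$$L_1=-\theta_2L_3,\qquad L_2=-\theta_1L_3,\qquad L_0=\theta_1\theta_2L_3 .$$
Each $L_k$ has degree at most one in each of $\theta_1$ and $\theta_2$, so $L_3$ is constant. Its value at $\theta=\theta'$ is $\Phi(\mathbf e_3,u,u)$, which is zero because $\Phi\in\mathbb L^\perp$. Thus all the $L_k$ vanish. As $\mathcal M$ spans $\mathbb R^4$, we conclude that $\Phi=0$. $\Box$

**Lemma A.5.** *There are absolute constants $\eta,\tau_0,C_0>0$ with the following property. For all $0<\tau\le\tau_0$ and $0\le a\le1$, with $b=\eta\tau$, there is a template such that:*

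- *(a) $\Delta_R=0$ for $R\neq R_*$, and $\|\Delta_{R_*}\|\le C_0\tau$;*
- *(b) the number of labels and the norms of all $\theta_G$ and $z_F$ are at most $C_0$, while all $\pi_F$ and all row and column sums of $\nu$ are at least $1/C_0$;*
- *(c) there is an involution of the labels which preserves the sides, the partitions into groups, $\pi$ and $\nu$, and which reverses the signs of all $\theta_G$ and $z_F$.*

*Proof.* By Lemma A.4, we can fix templates whose vectors $\mathcal D^0$ are the vertices of a full-dimensional simplex in $\mathbb V$ with $0$ in its interior. Barycentric coordinates depend continuously on the vertices. By (12), if $\eta$ and $\tau_0$ are small enough, then $0$ is a convex combination of the vectors $\mathcal D$ of these templates, with weights bounded away from zero.

The corresponding mixture has $\mathcal D=0$ and satisfies (b). It follows that $\Delta_R=0$ for $R\ne R_*$. Also $\Delta_{R_*}=\mathsf P\Delta_{R_*}=O(\tau+b)$ by (11), so (a) holds.

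Finally, mix this template in equal parts with the copy in which all vectors change sign. The sign change multiplies $v^1$ and $v^2$ by $\operatorname{diag}(1,-1,-1,1)$. So (a) and (b) persist after enlarging $C_0$, and exchanging the two copies gives (c). $\Box$

### A.2 Proof of Theorem 4.1

*Proof of Theorem 4.1(i).* If $N<4$ the claim is immediate, since $\|\beta_0\|\le A$. Otherwise put
$$\Lambda=1+\max_{q,r}\frac{|Q_{qr}-\overline Q_{qr}|}{\rho^2}+\max_{q,r}\frac{\|S_{qr}-\overline S_{qr}\|}{\rho\delta}.$$
By Lemma A.1 and (5), the block averages of (6) have standard deviation $O(\rho^2)$, and those of the entries of (7) have standard deviation $O(\rho\delta)$.

Consider $J$ iid variables with standard deviation at most $\sigma$, and let $x\ge1$. By Chebyshev's inequality, their median differs from their mean by more than $2x\sigma$ with probability at most $2^J(4x^2)^{-J/2}=x^{-J}$. A union bound gives
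$$P(\Lambda>Cx)\le CM^2x^{-J}\le Cx^{-5}\qquad(x\ge3).$$
Hence $\mathbb E\Lambda^4\le C$.

Lemma A.3 and the inequality $\omega_q\ge\rho$ imply
$$\omega_{q_0}^2\le C\rho^2\Lambda,\qquad e_q(H)^2\le C\omega_q^2\Lambda\quad\text{for all } q. \tag{18}$$
Conditioning on the curves gives
$$\overline S_{qr}=\mathbb E\big[K^q_{12}(h)K^r_{13}(h)\{\operatorname{Cov}(Z_1\mid\mathcal X_1)-\Sigma^0\}\big]+\mathbb E\big[K^q_{12}(h)K^r_{13}(h)(f_1-f_2)(f_1-f_3)^\top\big].$$
The first term has the form required in Lemma A.2, with $\varpi\ge A^{-2}$. For the index pairs $(q,q_0)$ and $(q_0,q)$, the second term has norm at most $C\delta e_q(h)\le C\delta e_q(H)$, by (9) and Lemma A.3. Therefore, by (18),
$$\|\widehat\beta_{qq_0}-\beta_0\|+\|\widehat\beta_{q_0q}-\beta_0\|\le C\delta\,\omega_q\Lambda\qquad\text{for all }q. \tag{19}$$
It follows that
$$\mathcal C(q_0)\le C\delta\Lambda\max_r\frac{\omega_{q_0}(\omega_{q_0}+\omega_r)}{\omega_r}\le C\rho\delta\Lambda^2 .$$
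Taking $r=q_0$ in the definition of $\mathcal C(\widehat q)$, we obtain
$$\omega_{\widehat q}\big(\|\widehat\beta-\widehat\beta_{\widehat qq_0}\|+\rho\delta\big)\le\omega_{q_0}\,\mathcal C(q_0)\le C\rho^2\delta\Lambda^{5/2}.$$
Thus $\omega_{\widehat q}\le C\rho\Lambda^{5/2}$ and $\|\widehat\beta-\widehat\beta_{\widehat qq_0}\|\le C\rho\delta\Lambda^{5/2}$. Together with (19), these bounds give $\|\widehat\beta-\beta_0\|\le C\rho\delta\Lambda^{7/2}$. Take expectations and use (5). $\Box$

*Proof of Theorem 4.1(ii).* Take $\mathcal X=\sum_{q,l}T_{ql}\xi_{ql}$, with coefficient blocks $T_q\in[0,1]^D$. Let $T_3,\dots,T_M$ be uniform. Let the last $p-1$ coordinates of $X$ be symmetric signs with zero regression coefficients. All these variables, and $U$, are mutually independent and independent of the rest, so the statistician could simulate them. It therefore suffices to treat $M=2$, $p=1$ and $U=0$.

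We use $X,Y\in\{-1,1\}$ with
$$P(X=x,Y=y\mid\mathcal X)=\tfrac14\{1+g(\mathcal X)x\}\{1+y(\beta_0x+m(\mathcal X))\}. \tag{20}$$
When $g$, $m$ and $\beta_0$ are small, this law satisfies (1), and it satisfies (A3) for $A\ge p^2+1$.

If $D\le4\alpha$, take a uniform design and $g=m=0$, and compare $\beta_0=0$ with $\beta_0=n^{-1/2}/4$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/16$, and the claim follows from Pinsker's inequality.

From now on let $D>4\alpha$, and use (4) with $N=n$. Then $\rho=H^\alpha$, $\delta=h^\alpha$ and $\tau:=\delta/\rho\to0$. Put $a=c_1\rho$, where the small constant $c_1\in(0,1]$ will be fixed later. The constants below do not depend on $c_1$. Take the template of Lemma A.5.

*Step 1: cells.* Divide $[0,1]^D$ into $\lceil1/H\rceil^D$ equal cubes, and shrink each by a factor $1/2$ about its centre. These are the *coarse cells*. Divide each coarse cell into $\lceil H/h\rceil^D$ equal cubes and shrink them in the same way. These are the *fine cells*.

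There are $k_1\asymp H^{-D}$ coarse cells, at mutual distance at least $cH$. There are $k_2\asymp h^{-D}$ fine cells, at mutual distance at least $ch$. The ratio $k_1/n$ grows like a positive power of $n$.

Let $E$ be the union of the fine cells. It is the $D$-fold product of a subset of $[0,1]$ obtained by twice keeping the middle halves of equal intervals. An interval of radius $t\le1$ centred in that subset meets it in length at least $t/12$. Hence a ball of radius $t\le1$ centred in $E$ meets $E$ in volume of order $t^D$, with constants depending only on $D$.

*Step 2: the two hypotheses.* Use one copy of the cells for $T_1$ (side 1) and one for $T_2$ (side 2). Under a law $\Pi_0$, with expectation $\mathbb E_0$, all coarse cells independently receive groups of their side, with probabilities $\pi_G$. Given the groups, the fine cells independently receive labels. A fine cell inside a coarse cell of group $G$ receives $F\in G$ with probability $\pi_F/\pi_G$.

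Put $w(F,F')=\nu(F,F')/(\pi_F\pi_{F'})$, so that $w\le C_0^2$. Let $\overline w$ be the average of $w$ over the $k_2^2$ pairs formed by one fine cell from each side. Then $\mathbb E_0\overline w=1$.

Given labels with $\overline w>0$, draw a pair of fine cells with probability $w(F,F')/(k_2^2\overline w)$, where $F$ and $F'$ are their labels. Then draw $(T_1,T_2)$ uniformly in the product of the two cells. Complete the model by (20), with
$$\begin{aligned}\text{hypothesis 1:}&\quad (g,m)=a\,\theta(F),&&\beta_0=0,\\ \text{hypothesis 2:}&\quad (g,m)=a\,\theta(F'),&&\beta_0=a^2b=c_1^2\eta\rho\delta .\end{aligned}$$
Put $\zeta(x,y)=(1,ax,ay,a^2xy)$. Expanding (20) and using (10) shows that, under hypothesis $j$, (20) equals $\frac14\langle v^j(F,F'),\zeta(x,y)\rangle$.

Under both hypotheses we give the labels the prior
$$d\Pi=\frac{\overline w^{\,n}}{\mathbb E_0\overline w^{\,n}}\,d\Pi_0 .$$

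*Step 3: membership of $\mathcal P$.* Under hypothesis $j$, the pair $(g,m)$ is a function of $T_j$ that is constant on fine cells. It varies by at most $Cc_1h^\alpha$ within a coarse cell, and by at most $Cc_1H^\alpha$ overall. By the separation of the cells, (A2) holds with $q_0=j$ when $c_1$ is small.

Let $\mathcal G$ be the event that every label $F$ occupies at least a fraction $\pi_F/2$ of the fine cells on its side. On $\mathcal G$ we have $\overline w\ge1/4$. Moreover, by Lemma A.5(b), the densities of $T_1$ and $T_2$ on $E$ then lie between positive constants depending only on $D$. By Step 1, (A1) holds on $\mathcal G$ once $A_0$ is large enough.

Under $\Pi_0$, each of these fractions is an average of $k_1$ independent variables in $[0,1]$ with mean $\pi_F$. Hoeffding's inequality and the bound $\mathbb E_0\overline w^{\,n}\ge1$ give
$$\Pi(\mathcal G^c)\le C\,C_0^{2n}\exp(-ck_1)\longrightarrow0. \tag{21}$$

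*Step 4: factorisation.* Let $\mathbb P_j$ be the law of the sample under hypothesis $j$ and the prior $\Pi$. Positions inside fine cells are uniform and independent of everything else, so we discard them. Fix the cells and signs of the $n$ observations. Let $F_i,F'_i$ be the labels of the cells of observation $i$, and put $w_i=w(F_i,F_i')$. The factor $\overline w^{\,n}$ in the prior cancels the normalisation of the design. So the $\mathbb P_j$-probability of this outcome is
$$\frac{1}{(4k_2^2)^n\,\mathbb E_0\overline w^{\,n}}\ \mathbb E_0\prod_{i=1}^nw_i\,\langle v^j(F_i,F_i'),\zeta(x_i,y_i)\rangle. \tag{22}$$
Summing over the signs shows that the cells have the same law under both hypotheses.

Join two observations if they share a coarse cell on either side. Different connected components of this graph involve independent labels under $\Pi_0$, so (22) factorises over components. Given the cells, the signs in different components are therefore independent. On a component $I$, their density with respect to the uniform law is
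$$L^j_I=\frac{\mathbb E_0\prod_{i\in I}w_i\langle v^j(F_i,F_i'),\zeta(x_i,y_i)\rangle}{\mathbb E_0\prod_{i\in I}w_i}. \tag{23}$$

*Step 5: counting components.* Given labels in $\mathcal G$, the observations are iid, and each pair of fine cells has probability at most $C/k_2^2$. Counting spanning trees gives the following bounds on expected numbers:

- connected sets of $r$ observations: $C_rn^r/k_1^{r-1}$;
- pairs sharing a coarse cell on both sides: $Cn^2/k_1^2$;
- triples in which one observation shares a fine cell on side 1 with the second and a fine cell on side 2 with the third: $Cn^3/k_2^2$.

Fix $r_0$ such that $n^{r_0+1}/k_1^{r_0}\to0$. By these bounds and (21), with probability tending to one, every component has at most $r_0$ observations and no pair shares coarse cells on both sides. Call this event $\mathcal E$.

*Step 6: comparing components.* Work on $\mathcal E$. Expand (23) in the powers of $a$ that appear in $\zeta$. By Lemma A.5(c), the terms of first order vanish. Thus $L_I^j=1+O(a^2)$, uniformly over components and signs.

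Now consider a component with at most three observations. Either all its observations lie in one coarse cell on one side, or it is a path whose middle observation has one neighbour on each side. Recording which of the observations also share a fine cell gives exactly the 15 patterns. In particular, three observations in one coarse cell correspond to two coarse links, a mixed pattern, or two fine links, according as they occupy three, two or one fine cells.

Conditioning on the shared groups and labels shows that, after ordering the observations,
$$\mathbb E_0\bigotimes_{i\in I}w_i\,v^j(F_i,F_i')=\mu^j_R,$$
where $R$ is the pattern of $I$. By Lemma A.5(a), $L^1_I=L_I^2$ unless $R=R_*$.

For $R=R_*$, the denominator in (23) is bounded below by Lemma A.5(b). The difference of the numerators is $\langle\Delta_{R_*},\bigotimes_{i}\zeta(x_i,y_i)\rangle$, and its terms of order zero and one vanish. Hence $|L^1_I-L^2_I|\le Ca^2\tau$.

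Let $n_4$ be the number of components with at least four observations, and let $n_*$ be the number with pattern $R_*$. Bound the Kullback–Leibler divergence of each component by its $\chi^2$ divergence. On $\mathcal E$, the divergence between the conditional laws of all the signs is then at most $Ca^4(n_4+\tau^2n_*)$. Pinsker's and Jensen's inequalities, Step 5, (21) and (5) give
$$\operatorname{TV}(\mathbb P_1,\mathbb P_2)\le Cc_1^2\Big(\frac{\rho^4n^4}{k_1^3}+\frac{\rho^2\delta^2n^3}{k_2^2}\Big)^{1/2}+o(1)\le Cc_1^2+o(1).$$
Fix $c_1$ so that this is at most $1/4$ for large $n$.

Every test between the two hypotheses now has error probabilities summing to at least $3/4$. So any estimator has error at least $c_1^2\eta\rho\delta/2$ with probability at least $3/8$ under one of the two mixtures. By Step 3, both priors give mass $1-o(1)$ to $\mathcal P$. Since $\rho\delta\asymp n^{-\gamma}$, the result follows. $\Box$

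*Proof of Theorem 4.1(iii).* Let $t^D=n^{-2/(1+4s)}$. In cases (a) and (b), put $B^q_{ij}=K^q_{ij}(t)$.

In case (c), take a maximal $t/2$-separated subset of $S_{\mathcal F}$ for $d_q$, which is finite by (A1). Its Voronoi cells in $S_{\mathcal F}$ have diameter at most $t$ and probability at least $ct^D$. Let $B^q_{ij}$ be the reciprocal of the cell probability if $\mathcal X_i$ and $\mathcal X_j$ lie in the same cell, and zero otherwise.

In all three cases $B^q$ is symmetric, $B^q_{ij}\le CK^q_{ij}(t)$, and $\mathbb EB^q_{12}\ge c$. By Lemma A.1,
$$\widehat\Gamma_q:=\frac{\sum_{i\ne j}B^q_{ij}(Z_i-Z_j)(Z_i-Z_j)^\top}{2\sum_{i\ne j}B^q_{ij}}=\Gamma_q+\Xi_q+O_P(n^{-\gamma_0}),$$
uniformly over the submodel, where
$$\Gamma_q=\frac{\mathbb E\{B_{12}^q\operatorname{Cov}(Z_1\mid\mathcal X_1)\}}{\mathbb EB^q_{12}},\qquad \Xi_q=\frac{\mathbb E\{B^q_{12}(f_1-f_2)(f_1-f_2)^\top\}}{2\,\mathbb EB^q_{12}}\succeq0 .$$
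By (9), $\|\Xi_{q_0}\|\le Cn^{-\gamma_0}$.

In case (a), take $\widetilde q=q_0$. In cases (b) and (c), $\Gamma_q$ does not depend on $q$, and we let $\widetilde q$ minimise $\operatorname{tr}\widehat\Gamma_q$. In each case,
$$\|\Xi_{\widetilde q}\|\le\operatorname{tr}\Xi_{\widetilde q}=O_P(n^{-\gamma_0}).$$
Lemma A.2 now shows that $\mathsf b(\widehat\Gamma_{\widetilde q}-\Sigma^0)$ has the stated rate. $\Box$
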